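# Grid-Forming (λ−ω) Virtual Oscillator Control with Drifting Clocks: A Load Threshold for Frequency Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequency function of (λ−ω) virtual oscillator control compares the phase of each converter with a rotating set-point, and so presupposes a common clock. We ask which frequency the network keeps when every converter has its own clock. We retain the amplitude and frequency functions and use a clock-free version of the voltage feedback. For a reduced model with linear power flows on any connected graph, the answer changes at the total load imbalance $P^*=\pi\,\mathrm{tr}[A(A+L)^{-1}A]$, where $A$ holds the angle gains and $L$ is the network Laplacian. Below $P^*$, and for sufficiently accurate clocks, the mean frequency error is at most an explicit multiple of the clock error. Above $P^*$, it exceeds a fixed positive constant for almost all small constant drifts. For phase-cohesive sinusoidal flows we obtain two-sided bounds. With line and capacitor dynamics, we determine the threshold to first order in small angle gains near a stable operating point. The proofs compare the network with a chip-firing game.

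## I. INTRODUCTION

A grid formed by converters takes its frequency from digital controllers, and no two controllers measure time at the same rate. A small rate error accumulates into an arbitrarily large angle error. This matters most for controllers that feed back absolute angles.

*a) Literature:* Jouini, Tegling and Sun [1] introduced (λ−ω) virtual oscillator control (VOC). Its main addition to dispatchable VOC [2] is a frequency function that is linear in the angle error. Angular droop control [3] uses the same feedback on a real-valued angle. Both [1] and [3] assume a common time reference, and the hardware study [4] identifies clock drift as a main implementation problem.

Frequency droop is robust to clock drift [5], but leaves a frequency offset proportional to the load imbalance. Decentralized integral control removes the offset, but has no synchronous solution under unequal biases [6, Sec. III-A]. A leaky integrator restores robustness, and the offset returns [6, Lemma 3].

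The oscillator in [1] has a feature that these analyses do not cover. Its state is a planar vector, so its angle error is known only modulo $2\pi$. With frozen clocks, this leads to the charge-density-wave model with piecewise parabolic pinning. The comparison principle [7] and the link to sandpiles [8], [9] are known for that model. We also draw on the theorem of Björner, Lovász and Shor that an infinite chip-firing game needs at least as many chips as the graph has edges [10], and on its refinements [11], [12].

*b) Contributions:* First, we show that wrapped angle feedback regulates the mean frequency of a reduced network model to the order of the clock error, without communication, if the load imbalance is below a trace formula. Second, we prove a converse, which matches this formula for linear flows and nearly matches it for phase-cohesive sinusoidal flows. Third, for linear flows, we compute how often the clocks leave the network without a regular equilibrium just above the threshold. Fourth, we carry the threshold over to the full-order network of [1], locally and for small gains. All results use the clock-free voltage feedback of Section III. To our knowledge, no such threshold has been established before.

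Section II states the model and the objective, and Section III the controller. Section IV contains the analysis and Section V gives examples.

*c) Notation:* We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm j^2=-1$. The vector of ones is $\mathbf 1$, and $e_k$ is the $k$-th unit vector. Vector inequalities and $|p|$ are componentwise, and $\preceq$ is the semidefinite order. The second-smallest eigenvalue is $\lambda_2$. For a Laplacian $L$, $\mathcal T(L)$ is its weighted number of spanning trees. The torus $\mathbb T=\mathbb R^n/(\mathbb R\mathbf 1+2\pi\mathbb Z^n)$ carries its normalized measure $|\cdot|$.

## II. CONTROL OBJECTIVES

### A. Network model

As in [1], $n\ge2$ converters inject currents $u_k=r_ke^{\mathrm j\theta_k}$ into a connected network with incidence matrix $\mathcal B$. In the frame rotating at the nominal frequency $\omega^*$,

$$C\dot v=-Y_0v-\mathcal Bi_O+u,\qquad L_O\dot i_O=-Z_Oi_O+\mathcal B^\top v,\tag{1}$$

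where $Y_0=G+\mathrm j\omega^*C$, $Z_O=R_O+\mathrm j\omega^*L_O$, and all parameters are positive. We lift the angles continuously to $\mathbb R$. For large $t$, the ratio $\theta_k(t)/t$ is then the mean frequency error.

### B. Control objectives

Converter $k$ generates its angle set-point $\omega^*t+c_k(t)$ from its own clock. We speak of *$\epsilon$-clocks* if $c$ is Lipschitz with $|\dot c_k|\le\epsilon$ for all $k$. The clocks are *generic* if $\dot c=\nu$ is constant and $\nu_1-\nu_n,\dots,\nu_{n-1}-\nu_n$ are linearly independent over $\mathbb Q$. This holds for almost every $\nu$.

The closed loop is *drift tolerant* if there are $\Gamma,\epsilon_0>0$ such that

$$\limsup_{t\to\infty}|\theta_k(t)|/t\le\Gamma\epsilon$$

for all $\epsilon\le\epsilon_0$, all $\epsilon$-clocks, all solutions and all $k$. It is *drift intolerant* if there are $\Omega_0,\epsilon_0>0$ such that

$$\liminf_{t\to\infty}|\theta_k(t)|/t\ge\Omega_0$$

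for all generic $\epsilon_0$-clocks, all solutions and all $k$. In the second case, better clocks cannot remove the error. We want to decide which case occurs.

## III. GRID-FORMING (λ−ω) VOC WITH LOCAL CLOCKS

### A. Control design

We read the angle difference in the frequency function of [1] as its principal value. Thus let $\sigma$ be the $2\pi$-periodic sawtooth with $\sigma(x)=x$ for $|x|<\pi$. At its jumps, $\sigma$ may take any value in $[-\pi,\pi]$. Solutions are those of the resulting Filippov inclusion. They exist for all $t\ge0$, and we do not assume uniqueness. Note that

$$\sigma(x)\ge x\ \text{ if }x<\pi,\qquad \sigma(x)\le x\ \text{ if }x>-\pi.\tag{2}$$

Neglecting the effect of the clock error on the gains $\gamma_k,\alpha_k>0$, the oscillator of [1] reads

$$\dot u_k=-\gamma_k\Big(\frac{r_k}{r_k^*}-1\Big)u_k+\mathrm j\big(\dot c_k-\alpha_k\sigma(\theta_k-c_k)\big)u_k+h_k.\tag{3}$$

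In [1], the feedback $h_k$ is, up to sign, the projection of $v_k$ orthogonal to a rotating reference $v_k^*$. That reference needs the clock as well. At a rotated copy of the desired steady state, this feedback gives

$$\dot r_k=\pm|v_k^*|\sin(\theta_k-c_k)\sin(\theta_k-c_k+\varphi_k),$$

where $\varphi_k$ is the nominal angle between current and voltage. Even for $\alpha_k=0$, such a state can therefore be stationary only for finitely many clock offsets in $\mathbb T$.

We remove this second dependence on the clock by taking

$$h_k=\frac{\mathrm ju_k}{d_k}(p_k-Q_k),\qquad Q_k=-\operatorname{Im}\big(e^{\mathrm j\varphi}\bar u_kv_k\big),\tag{4}$$

with $\varphi=\arg Y_0$, $d_k>0$ and constant $p_k$. For $p_k=0$ and $d_k=r_k^2$, this is $e^{\mathrm j\varphi}$ times the projection used in [1], with $v_k^*$ replaced by $u_k/Y_0$.

### B. Interpretation

*a) Droop control:* The feedback (4) is orthogonal to $u_k$, so every positive amplitude converges to $r_k^*$ independently of the network. We take $r=r^*$ throughout. With $a_k=d_k\alpha_k$, $A=\mathrm{diag}(a)$ and $D=\mathrm{diag}(d)$, the angles obey

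$$D(\dot\theta-\dot c)=p-A\,\sigma(\theta-c)-Q.\tag{5}$$

This is the droop law of [1, Prop. III.1] with a constant power reference. We call (1), (4), (5) the *full-order model*.

*b) Reduced model:* Setting $C=L_O=0$ gives $v=Zu$, where $Z=(GI+\mathcal B\mathcal B^\top/R_O)^{-1}$ has positive entries. Then

$$Q_k=\sum_lb_{kl}\sin(\theta_k-\theta_l),\qquad b_{kl}=Z_{kl}r_k^*r_l^*.\tag{6}$$

The linearization of (6) is $Q=L\theta$. We call (5) with a static flow map $Q(\theta)$ the *reduced model*.

*c) Angular droop control:* If $Q$ denotes active power in a lossless inductive network, then (5), (6) is the controller of [3] with a wrapped angle error. Our results for the reduced model cover this case too.

## IV. FREQUENCY ANALYSIS

We treat linear and sinusoidal flows together.

**Assumption 1.** *We have $Q_k(\theta)=\sum_{l\ne k}g_{kl}(\theta_k-\theta_l)$, where $g_{kl}=g_{lk}$ is odd and $C^1$, and $0\le\underline b_{kl}\le g_{kl}'\le\bar b_{kl}$. The graph with weights $\underline b_{kl}$ is connected.*

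Let $\underline L$ and $\bar L$ be the Laplacians with these weights. Define

$$P=\mathbf 1^\top p,\qquad P_0=\pi\mathbf 1^\top a,\qquad P^*(L)=\pi\,\mathrm{tr}\big[A(A+L)^{-1}A\big].$$

Here $P$ is the total imbalance, and $P_0$ is the most that the angle feedback can absorb. With a common clock and suitable set-points, an equilibrium exists whenever $|P|<P_0$.

**Theorem IV.1.** *Consider the reduced model under Assumption 1.*

1. *If $|P|<P^*(\bar L)$, it is drift tolerant. More precisely, whenever $M:=P^*(\bar L)-|P|-4\epsilon\,\mathbf 1^\top a/\alpha_{\min}>0$, all solutions with $\epsilon$-clocks satisfy*
$$\limsup_{t\to\infty}\frac{|\theta_k(t)|}{t}\le\epsilon\Big(1+\frac{2(P_0-P^*(\bar L))}{M}\Big).\tag{7}$$
2. *If $|P|>P^*(\underline L)$, it is drift intolerant.*

*In particular, for $Q=L\theta$ the threshold is exactly $P^*(L)$.*

For later use with the full-order model, we work with the perturbed system

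$$D\dot\theta=p-A\big[\sigma(\theta-c+\eta)+\eta'\big]-Q(\theta).\tag{8}$$

Here $\eta(t)$ and $\eta'(t)$ are measurable, $\|\eta\|_\infty,\|\eta'\|_\infty\le\delta$, and $c$ consists of $\epsilon$-clocks with $\epsilon\le\delta\alpha_{\min}$. The reduced model is the case $\eta=0$, $\eta_k'=-\dot c_k/\alpha_k$. The proof has two steps.

- **Step 1:** Bound every solution from above by a chip-firing game.

  **Proposition IV.2.** *Let $M=P^*(\bar L)-P-4\delta\,\mathbf 1^\top a>0$ and $\Gamma=1+2(P_0-P^*(\bar L))/M$. There is a constant $H_0$, depending only on $A,Q,p,\delta$, such that all solutions of (8) satisfy, for $t\ge t_0$,*
  $$\max_k\theta_k(t)\le\max_k\theta_k(t_0)+\Gamma\epsilon(t-t_0)+H_0.$$

- **Step 2:** Find clock offsets that force an endless sequence of phase slips.

  **Proposition IV.3.** *Let $\mu=(P-P^*(\underline L))/\mathbf 1^\top a>0$ and $\delta=\mu/8$. There are $\Omega_0>0$ and $\epsilon_0\in(0,\delta\alpha_{\min}]$ such that all solutions of (8) with generic $\epsilon_0$-clocks satisfy $\liminf_{t\to\infty}\min_k\theta_k(t)/t\ge\Omega_0$.*

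Changing the signs of $\theta,c,p,\eta,\eta'$ preserves (8). We call this *reflection*. Theorem IV.1 follows from the two propositions and their reflections, with $\delta=\epsilon/\alpha_{\min}$ in the first.

Both steps use the equilibria of the unwrapped system. Write $Q=\nabla U$, where $U(\theta)=\sum_{k<l}\int_0^{\theta_k-\theta_l}g_{kl}$. For a vector $z\in\mathbb R^n$ of unwrapped set-points, let

$$V(z)=\min_\theta\Big\{\tfrac12(\theta-z)^\top A(\theta-z)+U(\theta)-p^\top\theta\Big\}.$$

Let $\Theta(z)$ be the minimizer and $X(z)=\Theta(z)-z$. Finally, set $K(L)=A-A(A+L)^{-1}A$, so that

$$\pi\,\mathrm{tr}K(L)=P_0-P^*(L).\tag{9}$$

**Lemma IV.4.** *Under Assumption 1, the following hold.*

1. *$\nabla V=-AX$ and $a^\top X=P$. For $s\in\mathbb R$, $\Theta(z+s\mathbf 1)=\Theta(z)+s\mathbf 1$ and $V(z+s\mathbf 1)=V(z)-sP$.*
2. *The Jacobian of $\Theta$ is row-stochastic, with all entries at least some $\varsigma>0$ independent of $z$.*
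3. *$K(\underline L)\preceq\nabla^2V\preceq K(\bar L)$. Both bounds are Laplacians of complete graphs with positive weights.*

*Proof.* The objective is strongly convex, and $\Theta$ is the unique solution of $A(\Theta-z)+Q(\Theta)=p$. Claim 1 follows from the envelope theorem, $\mathbf 1^\top Q=0$, and the invariance of $U$ under common shifts.

By the implicit function theorem, the Jacobian of $\Theta$ is $(A+L)^{-1}A$ with $L=\nabla^2U(\Theta)$. This $L$ is a Laplacian with weights between $\underline b$ and $\bar b$. The matrix $A+L$ is an irreducible nonsingular M-matrix, so its inverse is entrywise positive. The entries are uniformly positive because the weights range over a compact set. The row sums are one since $(A+L)\mathbf 1=A\mathbf 1$.

It follows that $\nabla^2V=K(L)$ has zero row sums and negative off-diagonal entries. The same holds for $K(\underline L)$ and $K(\bar L)$, and $K(\cdot)$ is monotone for $\preceq$. ∎

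We will also use that $Q(\vartheta)-Q(\theta)=\tilde L(\vartheta-\theta)$ for a Laplacian $\tilde L$, depending on $\vartheta$ and $\theta$, with weights between $\underline b$ and $\bar b$.

*a) Step 1:* After a common shift of $\theta$ and $c$, assume $\max_k\theta_k(t_0)=0$. Put $\beta=\pi-4\delta$, $\bar K=K(\bar L)$ and $s_0=\|\Theta(0)\|_\infty+1$.

We construct a path $z(t)=c(t)+2\pi N(t)$ with $N(t)\in\mathbb Z^n$, starting in $[s_0,s_0+2\pi)^n$. Whenever $X_k(z)\ge\beta$ for some $k$, we *fire* one such node, which means that $N_k$ increases by one. Firings take no time and are repeated until $X(z)<\beta\mathbf 1$. Otherwise $N$ is constant.

Consider the Lyapunov function

$$W(z)=V(z)+\rho^\top z,\qquad\rho_k=a_k\beta-\pi\bar K_{kk}.$$

By (9), $\mathbf 1^\top\rho-P=M$, and hence $W(z+s\mathbf 1)=W(z)+Ms$. Since $W$ is strongly convex on $\mathbf 1^\perp$, there is a constant $H_1$ with

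$$W(z)\ge M\max_kz_k-H_1.\tag{10}$$

A firing of node $k$ does not increase $W$, because Lemma IV.4 gives

$$W(z+2\pi e_k)-W(z)\le-2\pi a_kX_k+2\pi^2\bar K_{kk}+2\pi\rho_k\le0.$$

Between firings, $a_kX_k-\rho_k\le\pi\bar K_{kk}$ and $0\le\epsilon-\dot c_k\le2\epsilon$. Therefore

$$\dot W=\epsilon M+\sum_k(a_kX_k-\rho_k)(\epsilon-\dot c_k)\le\epsilon M+2\pi\epsilon\,\mathrm{tr}\bar K=M\Gamma\epsilon.$$

With (10), we obtain a constant $H_2$ such that

$$\max_kz_k(t)\le\Gamma\epsilon(t-t_0)+H_2.\tag{11}$$

This bound holds after any finite number of firings. Thus only finitely many firings occur in a bounded time interval, and $z$ is defined for all $t\ge t_0$.

Next, we show that $\vartheta=\Theta(z)+3\delta\mathbf 1$ stays above $\theta$. Initially, $\vartheta\ge\Theta(0)+s_0\mathbf 1>\theta$. While $\theta<\vartheta$, we have $\theta_k-z_k+\eta_k<\pi$ between firings, so (2) yields

$$D\dot\theta\le p-A(\theta-z)-Q(\theta)+2\delta a.$$

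The Jacobian of $\Theta$ is stochastic, so

$$D\dot\vartheta\ge-\epsilon d\ge-\delta a=p-A(\vartheta-z)-Q(\vartheta)+2\delta a.$$

Hence $\zeta=\vartheta-\theta$ satisfies $D\dot\zeta\ge-(A+\tilde L)\zeta$. In particular, $d_k\dot\zeta_k\ge-(a_k+\bar L_{kk})\zeta_k$ while $\zeta>0$. Firings only increase $\zeta$, so no component reaches zero.

Finally, $\Theta(z)\le\Theta(0)+(\max_kz_k)\mathbf 1$. Together with (11), this proves Proposition IV.2. ∎

*b) Step 2:* Given $z^0$, define $z^q$ for $q\in\mathbb Z$ by firing the nodes cyclically. That is, $z^q=z^{q-1}+2\pi e_k$ with $k\equiv q \pmod n$.

**Lemma IV.5.** *There is $z^0$ such that $\Theta(z^{q-1})\ge z^q+(\mu-\pi)\mathbf 1$ for all $q$.*

*Proof.* Define $\Phi_k(z)=\Theta_k\big(z+2\pi(e_1+\dots+e_{k-1})\big)$. The map $\Phi$ commutes with common shifts, and its Jacobian is stochastic with entries at least $\varsigma$. It is therefore a contraction of $\mathbb R^n/\mathbb R\mathbf 1$ in the norm $\max_kz_k-\min_kz_k$. Its fixed point gives $z^0$ and $\xi\in\mathbb R$ with $X_k(z^{k-1})=\xi$ for $k=1,\dots,n$.

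Since $z^n=z^0+2\pi\mathbf 1$, Lemma IV.4 implies

$$-2\pi P=\sum_{k=1}^n\big[V(z^k)-V(z^{k-1})\big]\ge-2\pi\xi\,\mathbf 1^\top a+2\pi^2\,\mathrm{tr}K(\underline L).$$

By (9), $\xi\ge\pi+\mu$. Given $k$ and $q$, let $q'\le q$ be the last index with $q'\equiv k$. Monotonicity of $\Theta$ gives

$$\Theta_k(z^{q-1})\ge\Theta_k(z^{q'-1})=z_k^{q'-1}+\xi=z_k^q-2\pi+\xi.\qquad∎$$

Let $\mathcal U$ be the open set of vectors at sup-distance less than $\mu/8$ from $z^0+\mathbb R\mathbf 1+2\pi\mathbb Z^n$. We also view it as a subset of $\mathbb T$. Let $\epsilon_0\le\delta\alpha_{\min}$, $\tau=\mu/(8\epsilon_0)$ and $\underline\theta=\min_k\theta_k$.

Suppose that $c(t)\in\mathcal U$. Lemma IV.5 remains true after a common shift of $z^0$. We may thus assume that $c$ stays within $\mu/4$ of $z^0$, modulo $2\pi\mathbb Z^n$, during $[t,t+\tau]$. Put $\phi=\theta+\frac\mu2\mathbf 1$. After shifting $z^0$ by a further multiple of $2\pi\mathbf 1$,

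$$0\le\min_k\big(\phi_k(t)-\Theta_k(z^0)\big)<2\pi.\tag{12}$$

Define the deficits $m_q=\max_k(\Theta_k(z^q)-\phi_k)_+$. Whenever $m_{q-1}<\mu/8$, Lemma IV.5 gives $\theta_k-z_k^q>-\pi+3\mu/8$. Modulo $2\pi$, the argument of $\sigma$ in (8) differs from $\theta_k-z_k^q$ by at most $\mu/4+\delta=3\mu/8$. By (2), the bracket in (8) is then at most $\phi-z^q$, and so

$$D\dot\phi\ge p-A(\phi-z^q)-Q(\phi).$$

For $q'\in\{q-1,q\}$, the vector $\zeta=\Theta(z^{q'})-\phi$ therefore satisfies $D\dot\zeta\le-(A+\tilde L)\zeta$. At a largest component of $\zeta$ we have $(\tilde L\zeta)_k\ge0$. Hence $\dot m_{q'}\le-\alpha_{\min}m_{q'}$ almost everywhere.

It follows that the condition $m_{q-1}<\mu/8$ persists within the window. Since $m_q\le m_{q-1}+2\pi$, we get $m_q<\mu/8$ after a further time

$$T_0=\alpha_{\min}^{-1}\ln(1+16\pi/\mu).$$

We start from $m_0(t)=0$, and every $n$ such stages raise $\Theta(z^q)$ by $2\pi\mathbf 1$. With (12) and $\Omega_1=2\pi/(nT_0)$, this gives

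$$\underline\theta(t+\tau)-\underline\theta(t)\ge\Omega_1\tau-H_3\qquad\text{if }c(t)\in\mathcal U,\tag{13}$$

where $H_3$ is independent of $\epsilon_0$, the clocks and the solution.

The reflection of Proposition IV.2 applies, because $P^*(\bar L)+P-4\delta\mathbf 1^\top a>0$. Since $\epsilon_0\tau=\mu/8$, we can enlarge $H_3$, still independently of $\epsilon_0$, so that

$$\underline\theta(t')-\underline\theta(t)\ge-H_3\qquad\text{whenever }0\le t'-t\le\tau.\tag{14}$$

Now integrate $\underline\theta(t+\tau)-\underline\theta(t)$ over $t\in[0,T]$. By (14), the integral is at most $\tau\underline\theta(T+\tau)+O(1)$ as $T\to\infty$. By (13) and (14), it is at least

$$\Omega_1\tau\cdot\mathrm{meas}\{t\le T:c(t)\in\mathcal U\}-H_3T.$$

Generic clocks are equidistributed on $\mathbb T$ by the Kronecker–Weyl theorem. Consequently,

$$\liminf_{T\to\infty}\underline\theta(T)/T\ge\Omega_1|\mathcal U|-8H_3\epsilon_0/\mu.$$

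For small $\epsilon_0$, the right side is at least $\Omega_0=\Omega_1|\mathcal U|/2$. This proves Proposition IV.3 and completes the proof of Theorem IV.1. ∎

*c) Sinusoidal flows:* Let $\|y\|_D^2=y^\top Dy$ and $\bar\theta=d^\top\theta/d^\top\mathbf 1$.

**Corollary IV.6.** *Let $Q$ be given by (6), with connected Laplacian $L$, and let $0<\Delta<\pi/2$. Consider the solutions that keep $|\theta_k-\theta_l|\le\Delta$ whenever $b_{kl}>0$. For these, Theorem IV.1 holds with $\bar L=L$ and $\underline L=L\cos\Delta$. The two thresholds differ by a factor of at most $1/\cos\Delta$.*

*Put $R=\Delta\sqrt{d_{\min}/2}$. All solutions with $\|\theta(0)-\bar\theta(0)\mathbf 1\|_D<R$ are of this kind if $\epsilon\le\alpha_{\min}$ and*

$$\big\|D^{-1/2}\big(|p|+(\pi+1)a\big)\big\|<R\,\lambda_2(D^{-1/2}\underline LD^{-1/2}).\tag{15}$$

*Proof.* Continue the sine by its tangent lines outside $[-\Delta,\Delta]$. The resulting flows satisfy Assumption 1. The factor follows from $A+L\cos\Delta\succeq(A+L)\cos\Delta$.

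Let $y=\theta-\bar\theta\mathbf 1$. If $\|y\|_D\le R$, all angle differences are at most $\Delta$, and

$$\tfrac12\tfrac{d}{dt}\|y\|_D^2\le y^\top(p-A\sigma+D\dot c)-y^\top\underline Ly.$$

By (15), the right side is negative when $\|y\|_D$ is close to $R$. ∎

*d) Loss of equilibria:* Freeze the clocks, and call an equilibrium *regular* if no $\theta_k-c_k$ lies at a jump of $\sigma$. Let $\mathcal F\subset\mathbb T$ be the set of clock offsets without a regular equilibrium.

**Proposition IV.7.** *Consider the reduced model with $Q=L\theta$ on a connected graph. If $|P|<P^*(L)$, then $\mathcal F$ is empty. Otherwise,*

$$|\mathcal F|\le\frac{\det(A+L)}{\mathcal T(L)\det A}\Big(\frac{|P|-P^*(L)}{2\pi}\Big)^{n-1},$$

*with equality if $|P|-P^*(L)$ is sufficiently small.*

The proof is in the Appendix. It shows that $\mathcal F$ is a finite union of simplices, so $|\mathcal F|$ is also the fraction of time that generic clocks spend in $\mathcal F$.

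*e) Full-order model:* Let $x=(\theta,v,i_O)$. Let $f$ be the vector field of the full-order model with $A=0$, $\dot c=0$ and $p=p^\circ$. It is equivariant under the rotations $\mathcal R_sx=(\theta+s\mathbf 1,e^{\mathrm js}v,e^{\mathrm js}i_O)$, whose generator is $\chi(x)=(\mathbf 1,\mathrm jv,\mathrm ji_O)$. We use real coordinates below.

**Assumption 2.** *The field $f$ has an equilibrium $x^\circ$. Its Jacobian $J$ has a simple zero eigenvalue, and all other eigenvalues have negative real part. The left null vector $\ell$ with $\ell^\top\chi(x^\circ)=1$ satisfies $w_k:=\ell_{\theta_k}/d_k>0$ for all $k$.*

The Appendix verifies this assumption, with equal weights $w_k$, when the converters are identical, $p^\circ=0$, the common gain $1/d_k$ is small, and $GR_O\ge\omega^{*2}CL_O$.

**Theorem IV.8.** *Consider the full-order model under Assumption 2, with $p=p^\circ+\kappa\hat p$ and $a=\kappa\hat a$ for fixed $\hat p$ and $\hat a>0$. Let*

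$$\hat P=\sum_kw_k\hat p_k,\qquad\hat P^*=\pi\,\frac{\sum_k(w_k\hat a_k)^2}{\sum_kw_k\hat a_k}.$$

*For all sufficiently small $\kappa>0$, and for solutions starting in a fixed small neighborhood of $\{\mathcal R_sx^\circ\}$, the model is drift tolerant if $|\hat P|<\hat P^*$ and drift intolerant if $|\hat P|>\hat P^*$.*

*Proof.* Take $\epsilon\le\kappa^2$. Let $s_k(t)$ be the value of $\sigma(\theta_k-c_k)$ along a solution. Then $\dot x=f(x)+\iota$, where $\iota=O(\kappa)$ has only angle components, equal to $\dot c_k+\kappa(\hat p_k-\hat a_ks_k)/d_k$.

Near the orbit, write $x=\mathcal R_\psi(x^\circ+y)$ with $\ell^\top y=0$. Equivariance gives

$$\dot\psi\,\chi(x^\circ+y)+\dot y=f(x^\circ+y)+\iota.$$

Since $\ell^\top J=0$, it follows that

$$\dot\psi=\ell^\top\iota+O(\|y\|^2+\kappa\|y\|),\qquad\dot y=Jy+O(\|y\|^2+\kappa).$$

The matrix $J$ is Hurwitz on $\ker\ell^\top$. A quadratic Lyapunov function shows that solutions starting in a fixed small neighborhood stay near the orbit, with $\|y\|=O(\kappa)$ after some time $t_1$. From then on, $\theta_k=\psi+\theta_k^\circ+O(\kappa)$ and

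$$\dot\psi=\kappa\sum_kw_k(\hat p_k-\hat a_ks_k)+\varrho(t),\qquad\varrho=O(\kappa^2).$$

The constants do not depend on the clocks or on the solution.

Define an auxiliary vector $\vartheta$ by $\vartheta(t_1)=\psi(t_1)\mathbf 1$ and

$$\tfrac1n\dot\vartheta_k=\kappa w_k(\hat p_k-\hat a_ks_k)+\tfrac1n\varrho-(L_0\vartheta)_k,\qquad L_0=I-\tfrac1n\mathbf 1\mathbf 1^\top.$$

Its arithmetic mean is $\psi$, and $\frac{d}{dt}(\vartheta_k-\psi)=-n(\vartheta_k-\psi)+O(\kappa)$. Hence $\theta-\theta^\circ-\vartheta=O(\kappa)$. Thus $\vartheta$ solves (8) with $D=I/n$, linear flows $L_0\vartheta$, gains $\kappa w_k\hat a_k$, loads $\kappa w_k\hat p_k$, clocks $c-\theta^\circ$, and $\delta=O(\kappa)$.

Let $\hat A=\mathrm{diag}(w_k\hat a_k)$. As $\kappa\to0$, we have $(\hat A+L_0/\kappa)^{-1}\to\mathbf 1\mathbf 1^\top/\mathrm{tr}\hat A$, and so $P^*(L_0)/\kappa\to\hat P^*$. If $|\hat P|<\hat P^*$, then $M/\kappa$ has a positive limit in Proposition IV.2 and in its reflection. If $|\hat P|>\hat P^*$, then $\mu$ has a positive limit in Proposition IV.3 or in its reflection, and the perturbations are below $\mu/8$ for small $\kappa$. The conclusions transfer to $\theta$ because $\theta-\vartheta$ is bounded. ∎

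**Remark 1.**

1. The threshold $P^*(L)$ does not depend on where the imbalance is located. It decreases when the lines become stronger, with limit $\pi\sum_ka_k^2/\sum_ka_k$ for a stiff network. In that limit, $n$ identical converters with separate clocks guarantee only the reserve of one.
2. The shape of the frequency function matters. In a stiff network with common phase $\psi$, the power balance is $P=\sum_ka_k\sigma(\psi-c_k)$. For equal gains and equally spaced clocks, the right side is a sawtooth of amplitude $\pi a_1$. With a sine in place of $\sigma$, it would vanish identically.
3. The results concern the mean frequency. Each slip makes the local frequency jump by $2\pi\alpha_k$, and power sharing varies with the clock offsets. We do not decide drift tolerance at the threshold itself.

## V. EXAMPLES

The following values are evaluations of the formulas above. All gains are equal, $a_k=a_1$.

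*a) Scaling with network size:* For linear flows,

$$\frac{P^*(L)}{P_0}=\frac1n\sum_{i=1}^n\frac{a_1}{a_1+\lambda_i(L)}.$$

Up to scaling and its first term, this is the sum that measures angle coherence in [3]. At fixed gains and size, a more coherent network thus has a lower threshold. For a ring with weights $b$, the ratio tends to $\sqrt{a_1/(a_1+4b)}$ as $n\to\infty$.

*b) Three converters with sinusoidal flows:* Take a triangle with $b_{kl}=d_k=1$, $\alpha_k=0.03$ and $\|p\|\le0.2$. Condition (15) holds with $\Delta=0.2$, and $P_0\approx0.283$. For the initial conditions in Corollary IV.6, the network is drift tolerant if $|P|\le0.0961$ and drift intolerant if $|P|\ge0.0962$. For $P=0.05$ and clocks accurate to 1 ppm at 50 Hz, (7) bounds the mean frequency error by 10 ppm.

*c) The network of [1]:* The parameters in [1, Table I] give $GR_O=0.1$ and $\omega^{*2}CL_O\approx0.005$. Theorem IV.8 therefore applies when $1/d_k$ is small. To first order in $\kappa$, the three converters tolerate a total imbalance of $\pi a_1$, one third of $P_0$.

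## VI. CONCLUSION

With a clock-free voltage feedback, the frequency function of (λ−ω) VOC regulates the mean frequency without a common clock, up to a load threshold. We found this threshold exactly for the reduced model with linear flows, within a factor $1/\cos\Delta$ for phase-cohesive sinusoidal flows, and to first order for the full-order model near a stable operating point. It remains open to determine it for finite gains with line dynamics, where the comparison principle is unavailable.

## APPENDIX

*Proof of Proposition IV.7.* By reflection, assume $P\ge0$. Write $K=K(L)$ and $P^*=P^*(L)$. Regular equilibria correspond to lifts $z\in c+2\pi\mathbb Z^n$ with $\|X(z)\|_\infty<\pi$. The affine map

$$y(z)=\pi a-AX(z)=y(0)+Kz$$

identifies $\mathbb T$ with the hyperplane $\mathbf 1^\top y=P_0-P$ modulo the lattice $2\pi K\mathbb Z^n$. Node $k$ may fire if $y_k\le0$, and doing so adds $2\pi Ke_k$ to $y$.

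For a total order $\prec$ of the nodes, put $y_k^\prec=2\pi\sum_{l\prec k}|K_{kl}|$. By (9), $\mathbf 1^\top y^\prec=P_0-P^*$. We claim that $c\in\mathcal F$ if and only if $y(z)\le y^\prec$ for some lift and some order. The argument is that of [10], [11], with real weights.

Let $N\in\mathbb Z^n$, and let $k$ be the $\prec$-first node at which $N$ is minimal. Then

$$(y^\prec+2\pi KN)_k=y_k^\prec-2\pi\sum_{l\ne k}|K_{kl}|(N_l-N_k)\le0.\tag{16}$$

So if $y(z)\le y^\prec$, every lift has some $X_k\ge\pi$, and $c\in\mathcal F$.

For the converse, suppose first that some lift has $X<\pi\mathbf 1$. Repeatedly lower $z_k$ by $2\pi$ at a node with $X_k\le-\pi$. This raises $X_k$ by $2\pi K_{kk}/a_k<2\pi$ and lowers the other entries, so it preserves $X<\pi\mathbf 1$. The process stops, by the reflection of (11) with $\delta=\epsilon=0$. It ends at a regular equilibrium.

Hence, if $c\in\mathcal F$, every lift has a node that may fire, and firing continues forever. An entry of $y$ increases only when its node fires, and is then at most $2\pi K_{kk}$. Since $\mathbf 1^\top y$ is constant, $y$ stays bounded. All off-diagonal entries of $K$ are negative, so every node must eventually fire. Once all have fired, order them by their most recent firings. Then

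$$y_k\le2\pi K_{kk}-2\pi\sum_{l\succ k}|K_{kl}|=y_k^\prec,$$

which proves the claim.

Thus $\mathcal F$ is the union of the images of the simplices $\{y\le y^\prec,\ \mathbf 1^\top y=P_0-P\}$. They are empty if $P<P^*$. Otherwise, each has volume $(P-P^*)^{n-1}/(n-1)!$ in the coordinates $y_1,\dots,y_{n-1}$. Moving the first node $k$ of an order to the end adds $2\pi Ke_k$ to $y^\prec$. It therefore suffices to use the $(n-1)!$ orders that begin with node 1. By the matrix-tree theorem, the lattice has covolume $(2\pi)^{n-1}\mathcal T(K)$. Consequently,

$$|\mathcal F|\le\frac1{\mathcal T(K)}\Big(\frac{P-P^*}{2\pi}\Big)^{n-1}.$$

Suppose that two of these orders satisfy $y^{\prec'}=y^\prec+2\pi KN$. Only the first entry of $y^{\prec'}$ is nonpositive, so (16) shows that node 1 minimizes $N$. Exchanging the orders, it also maximizes $N$. Hence $y^\prec=y^{\prec'}$. The orders then coincide: at the first position where they differed, the node chosen by $\prec$ would have a strictly larger set of predecessors under $\prec'$. The $(n-1)!$ points $y^\prec$ are thus distinct modulo the lattice. For small $P-P^*$, the simplices embed disjointly, and equality holds.

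Finally, take determinants in

$$K+sA=A(A+L)^{-1}\big((1+s)L+sA\big)$$

and compare the terms of first order in $s$. This gives $\mathcal T(K)=\mathcal T(L)\det A/\det(A+L)$. ∎

*Verification of Assumption 2.* Let $r_k^*=r_1^*$, $d_k=d_1$, $p^\circ=0$ and $GR_O\ge\omega^{*2}CL_O$. Then $x^\circ=(0,r_1^*\mathbf 1/Y_0,0)$ is an equilibrium. Put $\tilde v=Y_0v/r_1^*-\mathbf 1$ and $k_0=r_1^{*2}/(d_1|Y_0|)$. The linearized angle equation is

$$\dot\theta=k_0(\operatorname{Im}\tilde v-\theta).$$

The unforced network (1) is exponentially stable, as its stored energy shows. Its linearized steady-state response is $\tilde v=\mathrm jY_0(Y_0I+\mathcal B\mathcal B^\top/Z_O)^{-1}\theta$.

As $k_0\to0$, all but $n$ eigenvalues of $J$ tend to those of the network. The remaining ones, divided by $k_0$, tend to the eigenvalues of the symmetric matrix

$$S=\operatorname{Re}\big[Y_0(Y_0I+\mathcal B\mathcal B^\top/Z_O)^{-1}\big]-I.$$

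These are $-\operatorname{Re}\big[\lambda_i/(Y_0Z_O+\lambda_i)\big]$, where $\lambda_i$ are the eigenvalues of $\mathcal B\mathcal B^\top$. Since $\operatorname{Re}(Y_0Z_O)=GR_O-\omega^{*2}CL_O\ge0$, exactly $n-1$ of them are negative. The last eigenvalue of $J$ is zero by rotational symmetry.

Eliminating the network components from $\ell^\top J=0$ shows that they are $O(k_0\|\ell_\theta\|)$ and that $\ell_\theta^\top S=0$. So $\ell_\theta$ is a multiple of $\mathbf 1$, and the normalization gives $\ell_\theta=(1+O(k_0))\mathbf 1/n>0$ for small $k_0$. ∎
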